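# Spurious solutions of nonlinear ICA with two sources, one distorted channel and one-way crosstalk

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when output independence fails to separate the simplest convolutive mixing of post nonlinear (PNL) mixtures. The model has two white sources, one monotone distortion and a FIR channel with crosstalk from the distorted signal to the undistorted one only. The demixing network has the same form. Each source pdf is assumed positive and continuous on an interval and zero elsewhere, and the nonlinearities are assumed piecewise $C^1$ with nonzero slopes.

It is proved that outputs which are independent in space and time, yet still mixed, can occur for exactly six families of source pairs. The proof classifies, under the same regularity, the independence-preserving maps of the plane that commute with diagonal translations. Neither the map nor the distributions are prescribed. In particular, this model is separable whenever one source is bounded and the distortion is differentiable. For bounded sources whose supports have gaps, a smooth counterexample to the published separability statement for the general model is given.

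*Keywords:* Blind source separation; Nonlinear ICA; Post nonlinear mixtures; Separability; Characterization of distributions; Discrete KdV map

## 1. Introduction

Independent component analysis (ICA) is useful only when independent outputs are necessarily separated outputs. For linear mixtures the exceptions are completely known, since they require two Gaussian sources [2]. For unrestricted nonlinear mixtures independence is not sufficient [3]. Separability can be restored by assumptions on the structure, as in the PNL model [4–6], or on the regularity of the mixing and of the sources [7].

Vigliano, Parisi and Uncini [1] placed a convolutive channel after a PNL mixture and inverted the cascade by a mirror network. Their Proposition 1 states that, for bounded white sources, independent outputs are scaled, permuted and delayed sources. The added channel allows something that cannot happen in the PNL model: the distortion of one signal can leak into another. It is natural to ask for which sources such a leak can go undetected.

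This question concerns maps that preserve independence. The admissible distributions are known for many *given* maps, including those of Lukacs [8], Ferguson [9] and Matsumoto and Yor [10,11], and the discrete and ultradiscrete (box-ball) Korteweg–de Vries (KdV) maps studied by Croydon and Sasada [12,13]. These results have been unified through Yang–Baxter maps [14] and, most recently, through web geometry [15].

In blind separation, however, the map is unknown. The closest results of this kind treat smooth pdfs and the special forms $(\varphi(X+Y),\varphi(X)-\varphi(X+Y))$ [16] and the triangular maps of causal inference [17].

In this paper the question is answered for two sources, one distortion and one-way crosstalk. The input–output map then contains two unknown functions. Most of the individual solutions come from the works just cited. The contribution is the proof that the list is complete, for pdfs that are positive and continuous on arbitrary intervals, together with its consequences for separability.

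## 2. Mixing model with one distorted channel

### 2.1. Model description

The mixing system and the mirror network of [1] are

$$\mathbf x[n]=\sum_k \mathbf Z[k]\,\mathbf F[\mathbf A\mathbf s[n-k]],\qquad \mathbf y[n]=\mathbf B\,\mathbf G\Big[\sum_k\mathbf W[k]\,\mathbf x[n-k]\Big].\tag{1}$$

Let $\mathbf r=\mathbf{As}$ and $\mathbf v=\mathbf W*\mathbf x$. The case studied here is

$$\mathbf F[\mathbf r]=\begin{bmatrix}r_1\\ f(r_2)\end{bmatrix},\qquad \mathbf G[\mathbf v]=\begin{bmatrix}v_1\\ g(v_2)\end{bmatrix},\qquad \mathbf H=\mathbf W*\mathbf Z=\begin{bmatrix}h_{11}&h_{12}\\0&h_{22}\end{bmatrix}.\tag{2}$$

The last condition holds, for example, when $\mathbf Z$ and $\mathbf W$ are both upper triangular, as in a noise canceller.

A network is a *solution* if all the samples $y_j[n]$ are mutually independent. Both spatial and temporal independence are also used in [1]. A solution is *spurious* if its outputs are not the sources up to permutation, scaling, offsets and a common delay.

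A function on an open interval is *regular* if it is continuous, strictly monotone and piecewise $C^1$, with nonzero one-sided derivatives.

### 2.2. Source separability

**Proposition 1.** *Given the model (1), (2), assume that:*

- *(a) the samples $s_i[n]$ are mutually independent, and those of source $i$ have a common pdf $p_i$, positive and continuous on an open interval $I_i$ and zero elsewhere;*
- *(b) $\mathbf A$ is nonsingular with nonzero entries, and the sources are scaled so that $r_2=s_1-s_2$;*
- *(c) the filters are FIR, $h_{11}$ and $h_{22}$ are nonzero, and $\mathbf B$ is nonsingular;*
- *(d) $f$ and $g$ are regular.*

*Then a spurious solution exists for some such mixing system if and only if $L_i=\log p_i$ ($i=1,2$) appear in Table 1, up to additive constants, shifts of the sources, their exchange and a common change of sign.*

**Table 1.** Exceptional sources. The interval is $\mathbb R$ unless stated, and parameters are positive unless stated. GIG means generalized inverse Gaussian.

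| Row | Family | $L_1(t)$ | $L_2(t)$ | Conditions |
|---|---|---|---|---|
| 1 | Gaussian | $-\theta_1t^2$ | $-\theta_2t^2$ | |
| 2 | Log-gamma | $\theta_1t-e^{\lambda t}$ | $\theta_2t-e^{\lambda t}$ | |
| 3 | Exponential | $\theta_1t$ on $(-\infty,0)$ | $\theta_2t$ on $(-\infty,0)$ | |
| 4 | Log-GIG | $\theta t-b_1\cosh\lambda t$ | $-\theta t-b_2\cosh\lambda t$ | $b_1\ne b_2$, $\theta$ real |
| 5 | Two exponents | $\theta t-e^{\lambda t}-de^{-\mu t}$ | $-\eta t-de^{-\mu t}$ | $(\theta,\eta)=(\lambda,\mu)$, or $\lambda=\mu$ and $\theta=\eta$ |
| 6 | Truncated exponential | $\theta t$ on $(-\delta,w)$ | $-\theta t$ on $(0,w)$ | $\delta\le\infty$; $\theta$ real, positive if $\delta=\infty$ |

**Corollary 1.** *Under (a)–(d), if at least one source is bounded, a spurious solution requires row 6 and a piecewise linear $f$ with one or two corners. In particular, there is none if $f$ is differentiable.*

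**Proof.** See Appendix B.

For instance, a single Laplacian, logistic or Student source makes this model separable for every regular distortion.

## 3. Spurious demixing networks

### 3.1. Independence-preserving shears

Put $\mathbf 1=(1,1)^T$ and $\rho=s_1-s_2$. A *diagonal shear* is a map $\mathbf y=T(\mathbf s)$ of the form

$$y_2=s_2+\psi(\rho),\qquad y_1=y_2+\chi(\rho),\tag{3}$$

with $\psi$ continuous and $\chi$ regular and increasing. It satisfies $T(\mathbf s+t\mathbf 1)=T(\mathbf s)+t\mathbf 1$. In exponential coordinates it is therefore homogeneous of degree one.

**Proposition 2.** *Let $s_1,s_2$ be independent with pdfs as in (a), and let $T$ be a diagonal shear that is not a translation. Then $y_1,y_2$ are independent if and only if the sources, the map and the output log-pdfs $L_3,L_4$ are given by the same row of Tables 1 and 2. This is understood up to additive constants in the $L_k$, shifts of the four variables, exchange of the indices in both $\mathbf s$ and $\mathbf y$, and a change of all four signs.*

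**Table 2.** Outputs and maps.

| Row | $L_3(t)$ | $L_4(t)$ | Map |
|---|---|---|---|
| 1 | $-\theta_3t^2$ | $-\theta_4t^2$ | $\theta_3y_1+\theta_4y_2=\theta_1s_1+\theta_2s_2$ |
| 2 | $\theta_3t-e^{\lambda t}$ | $\theta_4t-e^{\lambda t}$ | $e^{\lambda y_1}+e^{\lambda y_2}=e^{\lambda s_1}+e^{\lambda s_2}$ |
| 3 | $\theta_3t$ on $(-\infty,0)$ | $\theta_4t$ on $(-\infty,0)$ | $\max(y_1,y_2)=\max(s_1,s_2)$ |
| 4 | $\theta t-b_2\cosh\lambda t$ | $-\theta t-b_1\cosh\lambda t$ | $\chi=\rho$, $\ e^{\lambda\psi}=\dfrac{b_1e^{\lambda\rho}+b_2}{b_2e^{\lambda\rho}+b_1}$ |
| 5 | $\theta t-e^{\lambda t}$ | $-\eta t-e^{\lambda t}-de^{-\mu t}$ | $e^{-\mu y_2}=e^{-\mu s_1}+e^{-\mu s_2}$, $\ e^{\lambda y_1}+e^{\lambda y_2}=e^{\lambda s_1}$ |
| 6 | $\theta t$ on $(0,w)$ | $-\theta t$ on $(0,w+\delta)$ | $\chi=\rho$, $\ \psi=\min(\max(-\rho,0),\delta)$ |

In rows 1–3, $\theta_3,\theta_4$ are any positive numbers with $\theta_3+\theta_4=\theta_1+\theta_2$ and $\theta_3\neq\theta_1$. There $\chi$ is the increasing function that carries the law of $\rho$ to the law of the difference of independent variables with log-pdfs $L_3,L_4$.

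**Proof.** See Appendix A.

Rows 2 and 3 combine the properties of [8,9] with a quantile transformation. Rows 4 and 6 are the KdV maps of [12] in other coordinates. Row 5 with $\lambda=\mu$ is the Matsumoto–Yor map.

Row 5 with $\lambda\ne\mu$ has the form studied in [16], with $\varphi(x)=x^{-\lambda/\mu}$ and $Y$ exponential. It is absent from the list in [16], whose derivation divides by the second derivative of the log-pdf of $Y$.

### 3.2. Realization by the mirror network

In every row, $\psi$ is the difference of a 1-Lipschitz function of $\rho$ and a 1-Lipschitz function of $\chi$, both piecewise $C^1$. Hence $|\psi'|\le1+\chi'$. Choose

$$\mathbf A=\begin{bmatrix}-1&2\\1&-1\end{bmatrix},\quad \mathbf H=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad \mathbf B=\begin{bmatrix}1&-1\\1&-2\end{bmatrix},\quad f=\psi+\rho+2\chi,\quad g=\chi\circ f^{-1}.\tag{4}$$

Then $f'\ge\chi'>0$, so $f$ and $g$ are regular. Moreover $v_1=s_2+\psi+2\chi$ and $g(v_2)=\chi$, so the outputs are (3). Any channel $\mathbf Z$ with a FIR inverse can be used, with $\mathbf W=\mathbf H*\mathbf Z^{-1}$.

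## 4. Examples

**Example 1.** Let $s_1$ be uniform on $(-1,1)$ and $s_2$ uniform on $(0,1)$. Row 6 and (4) give a linear spline $f$ with slopes $3,2,3$. The output is uniform on $(0,1)\times(0,2)$, so its mutual information is zero. Nevertheless $\mathbf y=\mathbf s$ for $\rho>0$, while $\mathbf y=(s_2,\,2s_2-s_1)^T$ for $-1<\rho<0$.

**Example 2.** The corners can be hidden in gaps of the support, and both channels can then be distorted. Let $s_i=k_i+e_i$, where the four terms are independent and i.i.d. in time, and:

- $k_1$ is uniform on $\{-1,0,1\}$;
- $k_2$ is uniform on $\{0,1\}$;
- $e_1,e_2$ have smooth pdfs supported in $[-1/20,1/20]$.

Take the matrices (4). Let $\psi$ be smooth, with $\psi=1$ for $\rho\le-3/4$, $\psi=0$ for $\rho\ge-1/4$ and $|\psi'|<3$. In the second channel use $f_2=3\rho+\psi$ and $g_2=f_2^{-1}$. In the first use smooth functions with positive derivative such that

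$$f_1(r)=\begin{cases}r,& r\le 9/4,\\ r+1/4,& r\ge 11/4,\end{cases}\qquad g_1(v)=\begin{cases}v-1/4,& v\le-3/2,\\ v,& v\ge-5/4.\end{cases}$$

Both offsets are active exactly when $(k_1,k_2)=(-1,1)$, and they cancel. Thus $\mathbf y=\mathbf s+\mathbf 1$ if $k_1<k_2$, and $\mathbf y=\mathbf s$ otherwise.

On the integer parts this is a bijection of $\{-1,0,1\}\times\{0,1\}$ onto $\{0,1\}\times\{0,1,2\}$. The outputs are therefore independent and white, and each depends on both sources.

The sources are bounded and white, $\mathbf A$ has nonzero entries, and the four nonlinearities are smooth, increasing and zero preserving. All hypotheses of Proposition 1 of [1] hold, so that proposition is false as stated.

**Remarks.** In row 4 the distortion in (4) is analytic:

$$f(\rho)=3\rho+\frac2\lambda\operatorname{artanh}\Big(\frac{b_1-b_2}{b_1+b_2}\tanh\frac{\lambda\rho}2\Big).$$

For $b_1$ close to $b_2$ it is close to a linear term plus a hyperbolic tangent, which is the shape used in the experiments of [1].

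## 5. Conclusion

For two white sources with positive continuous pdfs on intervals, one regular distortion and one-way FIR crosstalk, the sources that admit spurious solutions have been completely determined. The Gaussian exception of linear ICA is joined by five further families.

These solutions also exist in the general model of [1]. No completeness is claimed for two distortions, two-way residual crosstalk, more than two sources or supports with gaps.

## Appendix A. Proof of Proposition 2

The change of variables formula for (3) reads

$$L_1(s_1)+L_2(s_2)-L_3(y_1)-L_4(y_2)=\log\chi'(\rho).\tag{5}$$

*Sufficient condition.* In rows 1–3 the conserved quantity is independent of $\rho$, and its law depends on $\theta_1,\theta_2$ only through their sum. The same holds for independent variables with log-pdfs $L_3,L_4$. The choice of $\chi$ then gives the stated output law.

In rows 4–6, $T$ is a bijection onto the stated rectangle and (5) holds up to a normalizing constant. Rows 4 and 6 preserve $\rho$. Row 4 also satisfies

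$$b_1e^{\pm\lambda s_1}+b_2e^{\pm\lambda s_2}=b_2e^{\pm\lambda y_1}+b_1e^{\pm\lambda y_2}.$$

In row 5, $(1+e^{\lambda\chi})^{1/\lambda}=(1+e^{\mu\rho})^{1/\mu}$. This gives $\log\chi'=\lambda(s_1-y_1)-\mu(s_2-y_2)$, and $\chi=\rho$ if $\lambda=\mu$.

*Necessary condition.* The map $T$ is a homeomorphism between diagonal strips. Since the output support is a product, $T$ maps $I_1\times I_2$ onto an open rectangle $I_3\times I_4$.

The output pdf $p_1p_2/\chi'$ is positive and continuous there, apart from isolated diagonal lines. Fixing one variable shows that its factors $p_3,p_4$ have positive continuous versions. So (5) holds, and it shows that $\chi$ is $C^1$.

The inverse of $T$ is again a diagonal shear. The inverse of a map in Table 2 lies in the same row, up to the stated symmetries. Sources and outputs may therefore be exchanged in the proof. Derivatives of the $L_k$ are taken in the sense of distributions, and $D=d/dt$.

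**Proposition A.** *No difference $y_j-s_i$ is constant.*

**Proof.** Suppose that one is. Given $s_i=x$, the other output is a strictly monotone function of the other source, with a direction that does not depend on $x$. By independence its conditional law does not depend on $x$ either. A monotone transport between given laws is unique, so the function does not depend on $x$.

This function commutes with shifts, so it is a shift. Since $\chi$ is increasing, $i=j$ and $T$ is a translation, contrary to the hypothesis. $\square$

**Proposition B.** *Let $K,U,V,\kappa$ be continuous and $b$ smooth, with*

$$K(x)+U(x+\rho)-V(x+b(\rho))=\kappa(\rho)$$

*on a product $X\times J$ of open intervals. Then*

$$U''(x+\rho)=b'(\rho)\,V''(x+b(\rho)).\tag{6}$$

*If $b'\notin\{0,1\}$ on $J$, then $U''=Ce^{\lambda t}$ on $X+J$ and $V''=C'e^{\lambda t}$ on $X+b(J)$, with $C,C',\lambda$ real.*

**Proof.** Applying $\partial_x\partial_\rho$ gives (6). Dividing by $b'$ and applying $\partial_\rho-b'\partial_x$ gives $(1-b')U'''=(b''/b')U''$. For each $\rho$ this is an equation with constant coefficients on $X+\rho$. The solutions agree on overlapping intervals, and (6) gives $V''$. $\square$

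Suppose that some $y_j-s_i$ is constant for $\rho$ in an interval $J$. Integrating (5) against a test function of $s_i$ expresses $\log\chi'$ as a smooth function of $\rho$ and $\chi$. Hence $\chi$ is smooth on $J$, and (6) applies.

In particular, call $J$ *crossed* if $y_1=s_2$ on it. Taking $x=s_2$ and $b=-\chi$ gives, on the ranges concerned,

$$L_1''=Ce^{\lambda t},\qquad L_4''=C'e^{\lambda t},\qquad C=-C'\chi'e^{-\lambda(\rho+\chi)}.\tag{7}$$

*If $J$ and $\chi(J)$ are unbounded at the same end, then $C=C'=0$.* Suppose otherwise. For $\lambda\ne0$, (7) makes $e^{-\lambda\chi}d\chi$ proportional to $e^{\lambda\rho}d\rho$, although exactly one of them is integrable at that end. For $\lambda=0$, one of $L_1,L_4$ is a strictly convex quadratic on an unbounded interval, which is impossible for a log-pdf.

The map $T$ translates each diagonal section of $I_1\times I_2$ onto a diagonal section of $I_3\times I_4$. There are three cases, according to the type of these sections.

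### A.1. Bounded sections

The length of the section is a concave piecewise linear function of $\rho$. Its successive slopes are $1,0,-1$, and some pieces may be absent. The map $T$ matches these pieces with those of the output rectangle.

On a sloping piece the two ends of the section lie on adjacent sides of the rectangle. Matching the ends shows that $T$ is a translation there. So a flat piece must exist. On it the sections cross the shorter source interval, say $I_2$.

If $I_4$ were the shorter output interval, $y_2-s_2$ would be constant throughout. Hence $I_3$ is the shorter one, and $y_1-s_2$ is constant on the flat piece. By Proposition A a sloping piece exists, and after a change of signs the last one is present. After shifts,

$$I_1=(-\delta,w),\qquad I_2=I_3=(0,w),\qquad I_4=(0,w+\delta'),$$

where $\delta,\delta'$ are both finite or both infinite. The map is the identity for $\rho\ge0$, and $J=(-\delta,0)$ is crossed. Thus (7) holds on all of $I_1$ and $I_4$. On the last piece, (5) shows that $L_1-L_3$ and $L_2-L_4$ are constant on $(0,w)$.

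If $\delta=\infty$, then $C=0$ as shown above. If $\delta<\infty$, the first piece shows that $L_1(t-\delta)-L_3(t)$ is also constant on $(0,w)$. Then $L_1'(t-\delta)=L_1'(t)$, and again $C=0$.

So $L_1,L_3$ are affine with a common slope $\theta$, and $L_2,L_4$ are affine with a common slope $-\eta$. On $J$, (5) becomes

$$\chi'=e^{\theta\rho-\eta\chi},\qquad \chi(0)=0.$$

The function $u=\chi'$ solves the autonomous equation $u'=u(\theta-\eta u)$, so it is monotone. If $\delta<\infty$, it equals 1 at both ends of $J$. Hence $\chi=\rho$ and $\theta=\eta$.

If $\delta=\infty$, integrability gives $\theta,\eta>0$. Integration from $-\infty$ gives $e^{\eta\chi}/\eta=e^{\theta\rho}/\theta$, with the same conclusion. This is row 6.

### A.2. Half-line sections

After a change of signs and shifts, each $I_k$ is $(-\infty,0)$ or $\mathbb R$. Matching the ends of the sections shows that the maximum of the variables that are bounded above is conserved. By Proposition A at most one $I_k$ is $\mathbb R$.

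Suppose that one is, say $I_1$. Then $s_2=\max(y_1,y_2)$, and the half-line $\{\chi>0\}$ is crossed. So $L_1$ is affine on $\mathbb R$, which is impossible.

Therefore $\max(s_1,s_2)=\max(y_1,y_2)$. Let $\chi(\rho_0)=0$. After an exchange of indices, $\rho_0\le0$.

Suppose that $\rho_0=0$. Then the index of the maximum is conserved too, and the classical competing risks argument [18] applies. With $F_k$ the distribution functions, $F_1F_2=F_3F_4$ and $F_1p_2=F_3p_4$. Hence $(\log F_2)'=(\log F_4)'$, so $F_2=F_4$ and $F_1=F_3$. Thus $\chi$ preserves the law of $\rho$, and $T$ is the identity. This is excluded.

So $\rho_0<0$, the interval $(\rho_0,0)$ is crossed, and (7) holds on $(-\infty,0)$. We have $y_2=s_2$ for $\rho<\rho_0$ and $y_1=s_1$ for $\rho>0$. Applying (6) on these two half-lines gives $L_k''=C_ke^{\lambda t}$ for all $k$. Either all $C_k$ vanish, or none does and $C_1C_4<0$.

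In the latter case one $L_k$ is strictly convex, and integrability forces $\lambda>0$. Two derivatives of (5) along the diagonal give

$$C_1e^{\lambda s_1}+C_2e^{\lambda s_2}=C_3e^{\lambda y_1}+C_4e^{\lambda y_2}.$$

The limits $\rho\to\pm\infty$ give $C_1=C_3$ and $C_2=C_4$. Then $y_2=s_2$ for $\rho>0$, so $\chi(0)=0$, a contradiction.

Hence all $L_k$ are affine. By (5) their slopes satisfy $\theta_1+\theta_2=\theta_3+\theta_4$. This is row 3.

### A.3. Full-line sections

Now all $I_k$ equal $\mathbb R$, and no $L_k$ is affine.

**Proposition C.** *Each $L_k$ is an exponential polynomial.*

**Proof.** Put $(a_1,a_2,a_3,a_4)=(\rho,0,\psi+\chi,\psi)$. From (5), for every $\rho$,

$$L_1'(t+a_1)+L_2'(t+a_2)=L_3'(t+a_3)+L_4'(t+a_4).\tag{8}$$

Let $S$ be the set of $\rho$ at which $L_3''(\cdot+a_3)$ and $L_4''(\cdot+a_4)$ are proportional. The shifts that multiply $L_4''$ by a scalar form a closed subgroup of $\mathbb R$, which contains $\chi(S)-\chi(S)$.

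If $S$ has an accumulation point, this subgroup is $\mathbb R$. Then $L_3''$ and $L_4''$ are multiples of the same $e^{\lambda t}$. Applying $(D-\lambda)D$ to (8) shows that $(D-\lambda)L_1''$ and $(D-\lambda)L_2''$ are constant, and the claim follows.

Otherwise $S$ is discrete. Near any $\rho\notin S$, test (8) against two suitable test functions. The implicit function theorem shows that $a_3,a_4$ are smooth there.

Since $T$ is not a translation and $a_3'>a_4'$, there is an interval on which at least three of the slopes $a_k'$ are distinct. Shrink it so that any two slopes are everywhere equal or everywhere distinct, and merge the terms of (8) with equal slopes. This gives a relation

$$\sum_{k\le l}Q_k(\rho,D)\,R_k(t+a_k)=0$$

with distinct slopes, initially with $Q_k=1$.

In such a relation let the $Q_k$ be polynomials in $D$ of equal degree, with smooth coefficients and nonvanishing leading coefficients. Apply $Q_l(\partial_\rho-a_l'D)-\dot Q_l$, where the dot differentiates the coefficients in $\rho$. The last term disappears, and $Q_k$ is replaced by

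$$(a_k'-a_l')DQ_lQ_k+Q_l\dot Q_k-\dot Q_lQ_k .$$

The new operators have the same properties. By induction each $R_k$ satisfies, for fixed $\rho$, a nontrivial differential equation with constant coefficients. This proves the claim for the unmerged terms.

At most one pair was merged, consisting of a source index $i$ and an output index $k$. Let $Q(D)\ne0$ annihilate the other two terms of (8). Then $Q(D)L_i'(t+a_i)=Q(D)L_k'(t+a_k)$ for all real $\rho$. By Proposition A, $a_k-a_i$ covers an interval. So both sides are constant. $\square$

Call $(R_1,\dots,R_4)$ an *invariant* if $R_1(s_1)+R_2(s_2)=R_3(y_1)+R_4(y_2)$ identically. These are the abelian relations of web geometry (see [15]). Derivatives of invariants are invariants.

Write $L_k=P_k+\sum_{\lambda\neq0}P_{k,\lambda}e^{\lambda t}$, with polynomials $P_k,P_{k,\lambda}$ and complex exponents $\lambda$. Replace $\mathbf s$ by $\mathbf s+t\mathbf 1$ in (5) and compare exponents. Each $(P_{k,\lambda}e^{\lambda t})_k$ is an invariant, and

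$$P_1(s_1)+P_2(s_2)-P_3(y_1)-P_4(y_2)=\log\chi'(\rho).\tag{9}$$

For each exponent that occurs, a power of $D-\lambda$ yields a nonzero invariant $(c_ke^{\lambda t})_k$. *At most one $c_k$ vanishes.* Indeed, two zeros on the same side force all four to vanish, and one zero on each side contradicts Proposition A.

Let $m=\max\deg P_k$, and let $\alpha_k$ be the coefficient of $t^m$ in $P_k$. If $m\ge1$, (9) gives $\alpha_1+\alpha_2=\alpha_3+\alpha_4$. If $m\ge2$, differentiating (9) $m-1$ and $m-2$ times along the diagonal gives

$$\alpha_1s_1+\alpha_2s_2-\alpha_3y_1-\alpha_4y_2=\text{const},\tag{10}$$

$$\sum_{i=1,2}\big(\alpha_is_i^2+\beta_is_i-\alpha_{i+2}y_i^2-\beta_{i+2}y_i\big)=\text{const}+\gamma\log\chi'.\tag{11}$$

Here $\beta_k$ is $2/m$ times the coefficient of $t^{m-1}$ in $P_k$, and $\gamma=0$ if $m>2$.

When the nonzero $\alpha_k$ have one sign, rescale these equations so that $\alpha_1+\alpha_2=1$. Evaluating (11) at $\mathbf s=(\alpha_2\rho,-\alpha_1\rho)$ and using (10) gives, for some constants $\beta,\tilde\beta$,

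$$\alpha_1\alpha_2\rho^2+\beta\rho-\alpha_3\alpha_4\chi^2-\tilde\beta\chi=\text{const}+\gamma\log\chi'.\tag{12}$$

By (10) and Proposition A, $\alpha_1\alpha_2$ and $\alpha_3\alpha_4$ cannot both vanish.

**Step 1: at most one exponent has positive real part, and its coefficients $P_{k,\lambda}$ are constants.**

Otherwise there are two invariants $R_k=c_ke^{\lambda t}$ and $\tilde R_k$, with $\sigma=\operatorname{Re}\lambda>0$. The second is either $\tilde c_ke^{\tilde\lambda t}$, with $\tilde\lambda\ne\lambda$ and $\operatorname{Re}\tilde\lambda>0$, or $(c_kt+\tilde c_k)e^{\lambda t}$. Let $I=R_1(s_1)+R_2(s_2)$, and define $\tilde I$ likewise.

If $c_1c_2\ne0$, the Jacobian of $(I,\tilde I)$ with respect to $\mathbf s$ is not identically zero. Otherwise $\tilde R_1'/R_1'$ and $\tilde R_2'/R_2'$ would both be constant, which the form of $\tilde R$ excludes. The same holds with respect to $\mathbf y$ if $c_3c_4\neq0$.

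Suppose that some $c_k$ vanishes, say $c_2$. Then $|c_1|e^{\sigma s_1}=|c_3e^{\lambda y_1}+c_4e^{\lambda y_2}|$. Hence $s_1$ is a smooth function of $\mathbf y$, and $\max(y_1,y_2)-s_1$ is bounded. Letting $s_2\to+\infty$ with $s_1$ fixed keeps $\tilde R_3(y_1)+\tilde R_4(y_2)$ bounded, so $\tilde R_2=0$. Now $I$ and $\tilde I$ are both functions of $s_1$, and their Jacobian in $\mathbf y$ vanishes. This is a contradiction.

So all $c_k$ are nonzero. Comparing dominant terms shows that $y_1-s_1$ converges as $\rho\to+\infty$, and $y_2-s_2$ converges as $\rho\to-\infty$. Shift the outputs so that both limits are zero. Sending one source to $-\infty$ gives $R_3=R_1$ and $R_4=R_2$, and likewise for $\tilde R$. Thus $I\circ T=I$ and $\tilde I\circ T=\tilde I$.

The function $I$ vanishes for at most one value of $\rho$, which $\chi$ must fix. On each remaining interval $J$ of the $\rho$-axis put

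$$M=\sigma^{-1}\log|I|,\qquad \Omega(\rho)=(I,\tilde I)\big(\mathbf s-M(\mathbf s)\mathbf 1\big).$$

Then $\Omega$ is real analytic, satisfies $\Omega\circ\chi=\Omega$, and has a finite limit at an infinite end of $J$. It is not constant, since otherwise $I$ and $\tilde I$ would be functions of $M$.

If $\chi(\rho_0)\ne\rho_0$, the orbits of all points near $\rho_0$, under $\chi$ or its inverse, move monotonically towards that end. If one of them converges, $\Omega$ is constant by analyticity. If none does, $\Omega$ equals its limit on an interval and is again constant. Hence $\chi=\rho$, and $M\circ T=M$ makes $T$ the identity. This contradiction proves the claim.

Exponents occur in conjugate pairs, so this exponent is real. The same conclusions hold for negative real parts.

**Step 2: all exponents are purely imaginary, or there are none.**

The highest term of $L_k$ is $t^j\tau(t)$, where $\tau\neq0$ is a real trigonometric sum. Since $\tau$ is almost periodic, integrability of $e^{L_k}$ forces $j\ge2$ to be even and $\tau\le0$. The mean of $\tau$ is then negative. So each $P_k$ has even degree at least 2 and a negative leading coefficient.

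If $m=2$, (9) says that $T$ carries one Gaussian measure to another. So $\chi$ is an increasing transport between Gaussian laws, and it is affine.

If $m>2$, (12) equates a polynomial in $\rho$ and a polynomial in $\chi$, each of degree at most 2. One of them has degree 2 and is not monotone, so both have degree 2. Comparing their minima shows again that $\chi$ is affine.

By (10), $T$ is affine. By Proposition A, each output involves both sources. The Darmois–Skitovich theorem [19] states that a variable occurring in two independent linear forms of independent variables is Gaussian. Together with (10), this gives row 1.

**Step 3: a real exponent occurs.**

After a change of signs there is an exponent $\lambda>0$. Its invariant makes some difference $y_j-s_i$ converge as $\rho\to+\infty$.

Suppose that an imaginary exponent $\mathrm i\omega$ also occurs. Its invariant gives

$$|c_1e^{\mathrm i\omega\rho}+c_2|=|c_3e^{\mathrm i\omega\chi}+c_4|.$$

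Neither side is constant, since at most one $c_k$ vanishes. Comparing ranges gives $\cos(\omega\rho+\phi)=\cos(\omega\chi+\tilde\phi)$, so $\chi=\rho+\text{const}$. Then $e^{\mathrm i\omega(y_j-s_i)}$ is periodic in $\rho$ and convergent, hence constant. This contradicts Proposition A.

Consequently

$$L_k=P_k-c_ke^{\lambda t}-d_ke^{-\mu t},\qquad\lambda,\mu>0,$$

where $c_k,d_k\ge0$ by integrability.

**Step 4: all $d_k$ vanish.**

Suppose that $m\ge2$. Integrability at $-\infty$ gives the nonzero $\alpha_k$ one sign, so (12) applies. Combining (10) with the invariant $(c_ke^{\lambda t})$ gives

$$c_1e^{\lambda\alpha_2\rho}+c_2e^{-\lambda\alpha_1\rho}=C\big(c_3e^{\lambda\alpha_4\chi}+c_4e^{-\lambda\alpha_3\chi}\big),\qquad C>0.\tag{13}$$

On one side both $c$'s are positive, so that side is nonconstant with positive infimum. A single exponential cannot match it, so all $c_k$ are positive. A side attains its infimum exactly when both of its $\alpha$'s are positive. Hence all $\alpha_k$ are positive.

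As $\rho\to+\infty$, (13) gives $\chi'\to\alpha_2/\alpha_4$. The leading terms of (12) then give $\alpha_1/\alpha_2=\alpha_3/\alpha_4$, that is $\alpha_1=\alpha_3$ and $\alpha_2=\alpha_4$. The two sides of (13) have equal minima, so they are shifts of the same strictly convex function. Thus $\chi=\rho+\text{const}$, and (10) makes $T$ a translation. This is excluded.

So $P_k=\theta_kt+\text{const}$ with $\theta_1+\theta_2=\theta_3+\theta_4$. Integrability gives $c_k,\theta_k>0$, and shifts make $c_k=1$. This is row 2.

**Step 5: both exponents occur.**

Eliminating $s_2$ and $y_2$ from the two invariants gives $\Phi(\rho)=\tilde\Phi(\chi)$, where

$$\Phi(\rho)=\lambda^{-1}\log(c_1e^{\lambda\rho}+c_2)+\mu^{-1}\log(d_1e^{-\mu\rho}+d_2)$$

and $\tilde\Phi$ is formed in the same way with indices $3,4$. The shape of $\Phi$ depends on its zero coefficients:

- with no zero, it is strictly convex and attains a minimum;
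- with one zero, it is strictly monotone and bounded below, and it increases exactly when the zero is $c_2$ or $d_1$;
- with two zeros, it is affine.

At most one $c_k$ and one $d_k$ vanish in total. So, up to symmetry, either no coefficient vanishes or exactly $c_2=d_3=0$.

In both cases shift the variables so that $c_1=c_3=d_2=d_4=1$, and put $\xi_i=y_i-s_i$. Comparing dominant terms gives $\xi_i\to0$ as $\rho\to+\infty$. The invariants read

$$e^{\lambda\xi_1}-1=e^{-\lambda\rho}(c_2-c_4e^{\lambda\xi_2}),\qquad e^{-\mu\xi_2}-1=e^{-\mu\rho}(d_1-d_3e^{-\mu\xi_1}).$$

We have $c_2\ne c_4$ and $d_1\ne d_3$. This is clear when $c_2=d_3=0$. Otherwise $\min\Phi$ is strictly increasing in both $c_2$ and $d_1$, and it equals $\min\tilde\Phi$. One equality would then imply the other, and $T$ would be the identity. Hence, as $\rho\to+\infty$,

$$\xi_1\sim\frac{c_2-c_4}{\lambda}\,e^{-\lambda\rho},\qquad \xi_2\sim\frac{d_3-d_1}{\mu}\,e^{-\mu\rho}.\tag{14}$$

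For large $\rho$, $\chi'$ is the ratio of the Jacobians of the two invariants with respect to $\mathbf s$ and to $\mathbf y$. This gives

$$\log\chi'=-\lambda\xi_1+\mu\xi_2+E,\qquad E=\log\frac{1-c_2d_1e^{-(\lambda+\mu)\rho}}{1-c_4d_3e^{-(\lambda+\mu)\chi}}=O\big(e^{-(\lambda+\mu)\rho}\big).\tag{15}$$

By (9), the polynomial $(P_1-P_3)(s_1)+(P_2-P_4)(s_2)$ tends to zero along every ray from the origin in the half-plane $\rho>0$. It therefore vanishes identically.

If $m\ge2$, (10) now reads $\alpha_1\xi_1+\alpha_2\xi_2=0$, and (14) gives $\alpha_1\alpha_2\ne0$. Then (11) and (15) give $\alpha_1\xi_1(\rho+\chi)=O(|\xi_1|)$, which is absurd.

So $P_1,P_3$ are affine with a common slope $\theta$, and $P_2,P_4$ are affine with a common slope $-\eta$. Equations (9) and (15) become

$$(\lambda-\theta)\xi_1+(\eta-\mu)\xi_2=E.\tag{16}$$

If $\lambda\ne\mu$, the orders in (14) and (15) force $\theta=\lambda$, $\eta=\mu$ and $E=0$.

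*The case $c_2=d_3=0$.* Here $E=0$. Equality of the infima of $\Phi$ and $\tilde\Phi$ gives $d_1^{1/\mu}=c_4^{1/\lambda}$. A common shift of $s_2$ and $y_2$ brings the map to the form of row 5. If $\lambda\ne\mu$, the slopes have just been found. If $\lambda=\mu$, then $\chi=\rho$, so $\xi_1=\xi_2$ and (16) gives $\theta=\eta$. This number is positive by integrability. This is row 5.

*The case with no zero coefficient.* If $\lambda\ne\mu$, then $E=0$ makes $\chi-\rho=\xi_1-\xi_2$ constant for large $\rho$, contrary to (14). So $\lambda=\mu$. Shift the variables so that the exponential part of $L_k$ is $-b_k\cosh\lambda t$. Multiplying the two invariants gives

$$b_1^2+b_2^2+2b_1b_2\cosh\lambda\rho=b_3^2+b_4^2+2b_3b_4\cosh\lambda\chi.\tag{17}$$

Thus $\chi$ is odd. The map $-T(-\mathbf s)$ has the same $\chi$ and the same two invariants as $T$, so $T$ is odd.

The left side of (9) is therefore a constant plus an odd function, while the right side is even. Both are constant. Since $\chi'\to1$, we get $\chi=\rho$, and (17) gives $\{b_3,b_4\}=\{b_1,b_2\}$.

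As $T$ is not the identity, $b_3=b_2\ne b_1=b_4$. The invariants give the function $\psi$ of row 4, and (9) gives $\theta=\eta$. This is row 4, and the proof is complete. $\square$

## Appendix B. Proof of Proposition 1 and Corollary 1

*Sufficient condition.* The network (4) has independent outputs by Proposition 2. If it were separating, commutation with diagonal shifts would make some $y_j-s_i$ constant. Proposition A excludes this.

*Necessary condition.* Two further facts are needed.

**Proposition D.** *Let $X,X',X''$ be independent and $ab\ne0$. If $aX+X'$ and $bX+X''$ are independent, then $X$ is constant.*

**Proof.** The characteristic function of $X$ satisfies $\varphi(\omega+\omega')=\varphi(\omega)\varphi(\omega')$ near zero. Taking $\omega'=-\omega$ gives $|\varphi|=1$ near zero. $\square$

**Proposition E.** *Under (a), if $M=s_2+\psi(\rho)$ is independent of $\rho$ for some continuous $\psi$, then the sources belong to rows 1–3.*

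**Proof.** For smooth pdfs on $\mathbb R$ this situation is studied in [17]. As in Appendix A, all diagonal sections are translates of the range of $M$, and

$$L_1(x+\rho)+L_2(x)-L(x+\psi(\rho))=\kappa(\rho)\tag{18}$$

with $L,\kappa$ continuous, $L$ being the log-pdf of $M$. By Proposition D, neither $M-s_1$ nor $M-s_2$ is constant.

Suppose that the sections have a finite end, say the upper one. Matching the ends shows that both sources are bounded above and that, after shifts, $M=\max(s_1,s_2)$. A finite lower end would make $\psi$ concave as well, so $I_1=I_2=(-\infty,0)$. The mixed derivative of (18) for $\rho<0$ gives $L_1''=0$, and by symmetry $L_2''=0$. This is row 3.

If the sections are full lines, $L$ is not affine. Testing the $x$-derivative of (18) against a test function shows, by the implicit function theorem, that $\psi$ is smooth. On some interval $\psi'\notin\{0,1\}$. By Proposition B and (18), $L_1''$, $L''$ and $L_2''$ are multiples of the same $e^{\lambda t}$. Integrability gives row 1 if $\lambda=0$, and row 2 otherwise. $\square$

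Now take any solution. The vectors $\mathbf v[n]$ are independent, because each is a function of $\mathbf y[n]$.

If $h_{22}$ had distinct extreme lags $k<k'$, then $v_2[k]$ and $v_2[k']$ would share only the term $f(\rho[0])$. Proposition D excludes this. So $h_{22}$ has one tap, which a common delay places at lag zero.

Condition on the whole sequence $\rho[\cdot]$, or equivalently on $v_2[\cdot]$. The $r_1[n]$ remain independent and nonconstant, and the $v_1[n]$ remain independent. The same argument shows that $h_{11}$ has one tap, at some lag $l$. After scaling,

$$v_1[n]=r_1[n-l]+\sum_kh_{12}[k]\,f(\rho[n-k]).$$

For $k\notin\{0,l\}$, independence of $v_1[n]$ and $v_2[n-k]$ gives $h_{12}[k]=0$, again by Proposition D. Note also that $r_1$ is a nonzero multiple of $s_2$ plus a multiple of $\rho$, since $\mathbf A$ is nonsingular.

If $l\ne0$, then $r_1[n-l]+h_{12}[l]f(\rho[n-l])$ is a function of $\mathbf v[n]$. It is therefore independent of $\rho[n-l]$, and Proposition E applies.

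If $l=0$ and the first column of $\mathbf B$ contains a zero, one output is an injective function of $\rho$. Proposition E then applies to the other output.

In the remaining case, scale both outputs so that each is $s_2$ plus a function of $\rho$. Their difference is a nonzero multiple of $g(h_{22}[0]f(\rho))$, hence regular. After ordering the outputs, the system is a diagonal shear. If it is a translation, the solution separates. Otherwise Proposition 2 places the sources in Table 1. This proves Proposition 1.

Finally, only row 6 contains a bounded source, and a spurious solution must then be the shear of that row. Since $\chi=\rho$, the function $g(h_{22}[0]f(\rho))$ is affine. So $\psi$ is a multiple of $f$ plus an affine function. As $\psi$ is piecewise linear with one or two corners, so is $f$. This proves Corollary 1. $\square$

## References

[1] D. Vigliano, R. Parisi, A. Uncini, An information theoretic approach to a novel nonlinear independent component analysis paradigm, Signal Processing 85 (2005).

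[2] P. Comon, Independent component analysis, a new concept?, Signal Processing 36 (1994) 287–314.

[3] A. Hyvärinen, P. Pajunen, Nonlinear independent component analysis: existence and uniqueness results, Neural Networks 12 (1999) 429–439.

[4] A. Taleb, C. Jutten, Source separation in post-nonlinear mixtures, IEEE Trans. Signal Process. 47 (1999) 2807–2820.

[5] M. Babaie-Zadeh, C. Jutten, K. Nayebi, A geometric approach for separating post non-linear mixtures, in: Proceedings of EUSIPCO, 2002.

[6] S. Achard, C. Jutten, Identifiability of post-nonlinear mixtures, IEEE Signal Process. Lett. 12 (2005) 423–426.

[7] I. Manring, K. Huang, Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources, arXiv:2609.21926.

[8] E. Lukacs, A characterization of the gamma distribution, Ann. Math. Statist. 26 (1955) 319–324.

[9] T.S. Ferguson, A characterization of the exponential distribution, Ann. Math. Statist. 35 (1964) 1199–1207.

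[10] H. Matsumoto, M. Yor, An analogue of Pitman's 2M−X theorem for exponential Wiener functionals, Part II, Nagoya Math. J. 162 (2001) 65–86.

[11] G. Letac, J. Wesołowski, An independence property for the product of GIG and gamma laws, Ann. Probab. 28 (2000) 1371–1383.

[12] D.A. Croydon, M. Sasada, Detailed balance and invariant measures for discrete KdV- and Toda-type systems, arXiv:2007.06203.

[13] K.B. Bao, C. Noack, Characterizations of the generalized inverse Gaussian, asymmetric Laplace, and shifted (truncated) exponential laws via independence properties, arXiv:2107.01394.

[14] M. Sasada, R. Uozumi, Yang–Baxter maps and independence preserving property, arXiv:2212.00963.

[15] Y. Gyotoku, The independence-preserving property and planar web geometry, arXiv:2607.20646.

[16] A.E. Koudou, P. Vallois, Independence properties of the Matsumoto–Yor type, Bernoulli 18 (2012) 119–136.

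[17] K. Zhang, A. Hyvärinen, On the identifiability of the post-nonlinear causal model, in: Proceedings of UAI, 2009.

[18] S.M. Berman, Note on extreme values, competing risks and semi-Markov processes, Ann. Math. Statist. 34 (1963) 1104–1106.

[19] A.M. Kagan, Yu.V. Linnik, C.R. Rao, Characterization Problems in Mathematical Statistics, Wiley, New York, 1973.
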